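\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\col}{col}

\title{The Least Worst-Case Condition Number of\\
Least Squares Solutions with Nearly Minimal Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral condition number of a full rank least-squares solution is within a
factor $\sqrt2$ of $\kappa(\nu\tan\theta+1)$, which can have order $\kappa^2$.
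This paper determines how far that value can be lowered by any locally Lipschitz
rule that returns a vector whose residual norm is at most $\sec\alpha$ times the
minimum. The problems are real and $m\times n$ with $m>n\ge3$, changes are
measured relative to the returned vector, and the worst case is taken over
$\kappa\le K$, $\nu\le V$, $\tan\theta\le T$. The least worst-case condition
number is $K(L+O(1))$, where $L$ solves an explicit scalar equation and the
error term is bounded in terms of $T$ and $\alpha$ alone. For fixed $T$ and
$0<\alpha<\pi/2$, and large $V\le K$, the value is asymptotic to
$K\min\{VT,\,\alpha^{-1}\ln K\}$. Thus the order $K^2$ can be reduced to
$K\ln K$ and no further. When $V$ is also fixed, Malyshev's lower limit for the
least-squares solution holds asymptotically for every rule. When $V=K$, no rule
that is linear in the right-hand side improves on Bj\"orck's upper limit. The
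lower bounds come from rotating the column space of the matrix, and the upper
bound comes from an explicit damping of the singular value expansion.
\end{abstract}

\section{Introduction}

\subsection{Purpose}

Let $A$ be a real $m\times n$ matrix of full column rank, let $x\ne0$ minimize
$\|b-Ax\|$, and let $r=b-Ax$. All norms are $2$-norms.
\citet[thm.~4.1]{Grcar2010} uses nuclear norms of rank $2$ matrices to place the
relative condition number of $x$ with respect to $A$ between the limits of
Malyshev and Bj\"orck,
\begin{equation}
\label{eqn:grcar}
\kappa\sqrt{(\nu\tan\theta)^2+1}\;\le\;\chi_x(A)\;\le\;\kappa\,(\nu\tan\theta+1),
\end{equation}
where
\[
\kappa=\frac{\|A\|}{\smin},\qquad
\nu=\frac{\|Ax\|}{\smin\|x\|},\qquad
\tan\theta=\frac{\|r\|}{\|Ax\|},
\]
and $\smin$ is the smallest singular value of $A$. Van der Sluis's ratio $\nu$
ranges from $1$ to $\kappa$, so the condition number can have order $\kappa^2$.

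For $x$ itself, at most a factor $\sqrt2$ remains to be gained in
(\ref{eqn:grcar}). However, overdetermined equations are often solved only to
obtain a small residual, and then a vector whose residual is nearly minimal
serves as well as $x$. This paper asks how far (\ref{eqn:grcar}) can be
improved, in the worst case, by any locally Lipschitz rule for choosing such a
vector. Suppose $m>n\ge3$, and fix both the permitted excess in the residual and
a bound on $\tan\theta$. The answer has three parts.
\begin{enumerate}
\item If $\nu$ is bounded and $\kappa$ is large, then the two limits in
(\ref{eqn:grcar}) asymptotically enclose the worst case of the best rule.
\item If $\nu$ is unrestricted, then the best rule has a worst case of order
$\kappa\ln\kappa$. The leading constant is found, as is the transition from the
first regime to this one.
\item If $\nu$ is unrestricted and the rule must be linear in $b$, then least
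squares is exactly optimal, and $\kappa^2$ cannot be avoided.
\end{enumerate}

Section~\ref{sec:definition} defines the rules and their condition numbers.
Section~\ref{sec:brief} describes the results and gives an example.
Section~\ref{sec:derivation} derives the bounds and collects them in theorems.
Section~\ref{sec:discussion} discusses their scope. Section~\ref{sec:auxiliary}
proves two lemmas needed for the upper bound.

\subsection{Prior work}

\citet{GolubWilkinson1966} found that $\kappa^2$ affects least-squares solutions
even when the normal equations are not formed. The perturbation bound was
developed by \citet{Bjorck1967}, \citet{Wedin1973}, and \citet{vanderSluis1975}.
\citet{Malyshev2003} proved the lower limit in (\ref{eqn:grcar}), and
\citet{Grcar2010} derived both limits from one formula. Exact values for the
Frobenius norm are due to \citet{Geurts1982} and \citet{Gratton1996}. Wedin's
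bound remains the standard of forward accuracy for new solvers
\citep{Epperly2024}. All this work concerns the exact minimizer.

It is well known that regularization lowers sensitivity. \citet{Hansen1989} and
\citet{Malyshev2003} analyze Tikhonov's method with a given parameter.
\citet{ElGhaoui1997} derive a data dependent parameter from a worst-case
residual and obtain a solution that is continuous in the data. The rule
constructed here is a variant of the damped singular value expansion of
\citet{Ekstrom1974}; the new elements are the weights and the law that selects
the damping. Those papers study particular methods, and they do not give lower
bounds for all methods.

Residuals within a factor $1+\varepsilon$ of the minimum are the usual goal in
randomized linear algebra \citep{Drineas2011}. The trade between an
approximation ratio and a Lipschitz constant has been studied for graph problems
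by \citet{Kumabe2023}, and in general terms it is a Lipschitz selection problem
\citep{Fefferman2018}. The Gauss--Markov theorem shows that least squares is the
best linear rule for errors in $b$, and theorem~\ref{thm:linear} is a worst-case
counterpart for errors in $A$. No earlier determination of the least condition
number over all rules, or over all linear rules, is known to the author.

\section{Condition numbers of solution rules}
\label{sec:definition}

\subsection{Rules and tolerances}

A \emph{rule} is a locally Lipschitz function $y=y(A,b)\in\R^n$ that is defined
for all $A\in\R^{m\times n}$ of full column rank and all $b\ne0$. It has
\emph{tolerance} $\alpha$, where $0\le\alpha<\pi/2$, if always
\begin{equation}
\label{eqn:tolerance}
\|b-Ay\|\le\sec\alpha\,\|r\|,
\qquad\text{or equivalently}\qquad
\|A(y-x)\|\le\tan\alpha\,\|r\| .
\end{equation}
The forms are equivalent because $r$ is orthogonal to the column space
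$\col(A)$. The only rule of tolerance $0$ is $y=x$.

A rule need not be differentiable, so its condition number is defined by a
limit in the manner of \citet{Rice1966},
\begin{equation}
\label{eqn:chi}
\chi_y(A)=\limsup_{\Delta A\to0}\;
\frac{\|y(A+\Delta A,b)-y(A,b)\|}{\|y(A,b)\|}\bigg/\frac{\|\Delta A\|}{\|A\|}.
\end{equation}
The value is taken to be $\infty$ where $y=0$. The number $\chi_y(b)$ is defined
in the same way. For $y=x$ these are the usual condition numbers, which satisfy
(\ref{eqn:grcar}) and $\chi_x(b)=\nu\sec\theta$ \citep[thm.~4.1]{Grcar2010}.

A rule is \emph{linear} if $y=G(A)\,b$, where $G$ is locally Lipschitz and
$G(A)A=I$. For a rule of the form $G(A)\,b$, the last equation follows from any
tolerance by applying (\ref{eqn:tolerance}) to consistent systems.

\subsection{Reason for considering classes of problems}

A rule with a positive tolerance can be constant near any one inconsistent
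problem, so lower bounds must refer to classes of problems. Equation
(\ref{eqn:grcar}) suggests the classes
\[
\PP(K,V,T)=\{(A,b):\ x\ne0,\ \ \kappa\le K,\ \ \nu\le V,\ \ \tan\theta\le T\}.
\]
Throughout the paper $K>1$, $1\le V\le K$, and $T>0$. The choice $V=K$ leaves
$\nu$ unrestricted. The \emph{least condition number} of the class is
\[
\chi^*=\inf_{y\text{ of tolerance }\alpha}\ \ \sup_{(A,b)\in\PP(K,V,T)}\chi_y(A).
\]
The rule may depend on $K$, $V$, $T$, $\alpha$, and the dimensions. No limit is
placed on the cost of evaluating it.

\section{Conditioning of nearly optimal solutions}
\label{sec:brief}

\subsection{The least condition numbers}

Assume $m>n\ge3$ and $0<\alpha<\pi/2$. Put $\tau(s)=\artanh s-s$, and let $L$ be
the root in $(0,VT]$ of
\begin{equation}
\label{eqn:L}
\alpha L+\tau\!\left(\frac LT\sqrt{\frac1{V^2}-\frac1{K^2}}\right)
=\tau\!\left(\sqrt{1-\frac{L^2}{K^2T^2}}\right).
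\end{equation}
There is exactly one root, because the left side increases from $0$, the right
side decreases from $\infty$, and the two arguments of $\tau$ agree at $L=VT$.
The main result is
\begin{equation}
\label{eqn:main}
\boxed{K\,(L-2B)}\;\le\;\chi^*\;\le\;\boxed{K\,(L+25B^3)}\,,
\qquad B=\max\{T,\sec\alpha\}.
\end{equation}
The additive constants do not depend on $K$, $V$, $m$, or $n$, and they stay
bounded as $\alpha\to0$. In that limit $L\to VT$, so $L$ is the quantity that
replaces $\nu\tan\theta$ in (\ref{eqn:grcar}).

For fixed $T$ and $\alpha$, and $K\to\infty$, the results take these forms.
\begin{enumerate}
\item If $V$ is fixed, then $\sqrt{(VT)^2+1}-o(1)\le\chi^*/K\le VT+1$.
\item If $V\to\infty$, then $\chi^*\sim K\min\{VT,\ \alpha^{-1}\ln K\}$.
\item If $V=K$, then $\chi^*=\alpha^{-1}K(\ln K-\ln\ln K)+O(K)$.
\end{enumerate}
In contrast to the third item, every linear rule has a worst case of at least
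$K(KT+1)$ on $\PP(K,K,T)$.

\subsection{Conditioning example}

A small example indicates the source of the logarithm. It is not used in the
proofs. Let
\[
A=\begin{bmatrix}1&0\\0&K^{-1}\cos\psi\\0&K^{-1}\sin\psi\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\\T\end{bmatrix},\qquad
x=\begin{bmatrix}1\\KT\sin\psi\end{bmatrix}.
\]
The matrix moves with speed $1/K$ as $\psi$ varies. At $\psi=0$ the solution has
norm $1$ and speed $KT$, which accounts for the term $K^2T$.

A rule of tolerance $\alpha$ may keep $y_2$ small while $|\psi|\le\alpha$.
Somewhat beyond that interval, $y_2$ must have order $K$ and the sign of $\psi$.
Since $y_1$ stays bounded, $\ln\|y\|$ must fall and rise again by about $\ln K$
over an angle of about $2\alpha$. The best plan is to do so at the even rate
$\alpha^{-1}\ln K$. Two things remain to be shown: that one rule can follow this
plan for all matrices at once, and that the obstruction persists when a bound on
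$\nu$ excludes the problems near $\psi=0$.

For a numerical illustration of (\ref{eqn:main}), take $K=V=10^8$, $T=1$, and
$\alpha=0.1$, so the residual may exceed the minimum by about half a percent.
Then $L\approx132.3$, and $\chi^*$ lies between $1.30\times10^{10}$ and
$1.58\times10^{10}$. The worst case for least squares, and for every other
linear rule, exceeds $10^{16}$.

\section{Derivation of the least condition numbers}
\label{sec:derivation}

\subsection{Notation}

Sections \ref{sec:family}--\ref{sec:wrtb} assume $m>n\ge3$ and $0<\alpha<\pi/2$.
Put
\[
S=KT,\qquad \delta=\frac1T\sqrt{V^{-2}-K^{-2}},
\qquad\text{so that}\qquad \delta^2+S^{-2}=(VT)^{-2}.
\]
For $s\ge1$ let $\Phi(s)=\tau(\sqrt{1-s^{-2}})$, or equivalently
$\Phi(\cosh\xi)=\xi-\tanh\xi$. Equation (\ref{eqn:L}) then reads
\begin{equation}
\label{eqn:L2}
\alpha L+\tau(\delta L)=\Phi(S/L).
\end{equation}
From $s\,\Phi'(s)=\sqrt{1-s^{-2}}$, $\Phi(1)=0$, and $\xi\ge\ln\cosh\xi$ it
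follows that
\begin{equation}
\label{eqn:Phi}
0\le s\,\Phi'(s)\le1,\qquad \ln s-1\le\Phi(s)\le\ln s .
\end{equation}
For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite.

\subsection{A family of problems in the class}
\label{sec:family}

Define $\psi_{\min}\in[0,\pi/2)$ and $\beta\ge0$ by
\[
\tan\psi_{\min}=\frac{\delta}{\sqrt{1-K^{-2}}},\qquad
\beta^2=\frac{\cos^2\psi_{\min}}{T^2}-\sin^2\psi_{\min}.
\]
Because $V\ge1$, it holds that $\tan\psi_{\min}\le1/(VT)\le1/T$. Hence $\beta$
is real, and $\beta\le1/T$.

Fix $\psi_0\in[\psi_{\min},\pi/2]$, and let $R(\phi)$ be the plane rotation
through $\phi$. For $\psi_0\le\psi\le\pi/2$ and $\phi\in\R$ put
\[
F=\begin{bmatrix}R(\phi\cos\psi_0)&0\\0&1\end{bmatrix}
\begin{bmatrix}\cos\psi&0\\0&1\\\sin\psi&0\end{bmatrix}R(\phi)^t,
\qquad
A=\begin{bmatrix}I_{n-2}&0\\0&K^{-1}F\\0&0\end{bmatrix},
\qquad
b=\begin{bmatrix}\beta e_1\\e_3\\0\end{bmatrix}.
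\]
Here $e_1\in\R^{n-2}$ and $e_3\in\R^3$ are coordinate vectors, and the last
block has $m-n-1$ rows. The columns of $F$ are orthonormal, so $\|A\|=1$ and
$\kappa=K$. Regard the last two entries of a vector in $\R^n$ as a complex
number. Then
\[
x=(\beta e_1,\ Ke^{i\phi}\sin\psi),\qquad \|r\|=\cos\psi,
\]
\[
\tan\theta=\frac{\cos\psi}{\sqrt{\beta^2+\sin^2\psi}},\qquad
\nu^{-2}=K^{-2}+(1-K^{-2})\frac{\sin^2\psi}{\beta^2+\sin^2\psi}.
\]
These formulas give $\tan\theta=T$ and $\nu=V$ at $\psi=\psi_{\min}$, and
neither quantity increases with $\psi$. The whole family therefore lies in
$\PP(K,V,T)$.

Clearly $\|\partial F/\partial\psi\|=1$. The first factor of $F$ is chosen to
make the motion in $\phi$ slow on the edge $\psi=\psi_0$. Apart from orthogonal
factors, $\partial F/\partial\phi$ there equals
\[
\cos\psi_0\begin{bmatrix}0&-1\\\cos\psi_0&0\\0&0\end{bmatrix}
-\begin{bmatrix}0&-\cos\psi_0\\1&0\\0&-\sin\psi_0\end{bmatrix}
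=\begin{bmatrix}0&0\\-\sin^2\psi_0&0\\0&\sin\psi_0\end{bmatrix},
\]
so $\|\partial F/\partial\phi\|=\sin\psi_0$ on that edge.

\subsection{The winding inequality}

For large $\psi$, the tolerance forces the last two entries of $y$ to turn with
those of $x$. On the way to the edge $\psi=\psi_0$ they must either become small
or keep turning. The next lemma accounts for both possibilities.

\begin{lemma}[Winding inequality]
\label{lem:winding}
Suppose a rule of tolerance $\alpha$ has $\chi_y(A)\le K\ell$ throughout
$\PP(K,V,T)$. If $\psi_{\min}\le\psi_0\le\psi_1\le\pi/2$, $\psi_1\ge\alpha$, and
$\ell\sin\psi_0<1$, then
\begin{equation}
\label{eqn:winding}
\artanh(\ell\sin\psi_0)+\ell\,(\psi_1-\psi_0)\ \ge\
\arsinh\frac{S\sin(\psi_1-\alpha)}{1+\alpha T}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ be the right side of (\ref{eqn:winding}) minus $\ell(\psi_1-\psi_0)$.
There is nothing to prove unless $\eta>0$, in which case $\psi_1>\alpha$.

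Apply the rule to the family of section~\ref{sec:family} on the strip
$\psi_0\le\psi\le\psi_1$, $\phi\in\R$. Write $y=(\hat y,z)$ with
$z\in\mathbb C$. By (\ref{eqn:tolerance}),
\begin{equation}
\label{eqn:forced}
\|\hat y\|\le T^{-1}+\tan\alpha,\qquad
|z-Ke^{i\phi}\sin\psi|\le K\tan\alpha\cos\psi .
\end{equation}
Put $\zeta=z/(T^{-1}+\tan\alpha)$. Along any coordinate line of the strip $y$ is
locally Lipschitz, and (\ref{eqn:chi}) gives
$\|\dot y\|\le K\ell\,\|y\|\,\|\dot A\|=\ell\,\|y\|\,\|\dot F\|$ almost
everywhere. Therefore
\begin{equation}
\label{eqn:speed}
|\dot\zeta|\le\ell\sqrt{1+|\zeta|^2}\;\|\dot F\| .
\end{equation}
On the edge $\psi=\psi_1$, equation (\ref{eqn:forced}) gives
\[
\operatorname{Re}(e^{-i\phi}\zeta)\ \ge\
\frac{S\sin(\psi_1-\alpha)}{\cos\alpha+T\sin\alpha}\ \ge\
\frac{S\sin(\psi_1-\alpha)}{1+\alpha T}\ >\ 0 .
\]
By (\ref{eqn:speed}), $\arsinh|\zeta|$ is $\ell$-Lipschitz in $\psi$. Hence
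$\arsinh|\zeta|\ge\eta>0$ on the whole strip.

The strip is simply connected, so $\zeta$ has a continuous argument $\vartheta$,
which can be chosen with $|\vartheta(\psi_1,\phi)-\phi|<\pi/2$. Again by
(\ref{eqn:speed}),
$|\dot\vartheta|\le|\dot\zeta|/|\zeta|\le\ell\coth\eta\,\|\dot F\|$. In the
$\psi$ direction this shows that $\vartheta(\psi_0,\phi)-\phi$ is bounded for
$\phi\in\R$. In the $\phi$ direction it shows that $\vartheta(\psi_0,\cdot)$ has
Lipschitz constant at most $\ell\coth\eta\,\sin\psi_0$. Both can hold only if
this constant is at least $1$. Thus $\tanh\eta\le\ell\sin\psi_0$, which is
(\ref{eqn:winding}).
\end{proof}

\subsection{The lower limits}
\label{sec:lower}

Let a rule of tolerance $\alpha$ have $\chi_y(A)\le K\ell$ on the class. Two
choices of the angles in lemma~\ref{lem:winding} give two lower limits for
$\ell$.

For the first, put $N=\sqrt{(VT)^2+1}$, $\sin\psi_0=1/N$, and $\psi_1=\pi/2$.
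Then $\tan\psi_0=1/(VT)$, so $\psi_0\ge\psi_{\min}$. Either $\ell\ge N$, or the
lemma applies with $\ell(\psi_1-\psi_0)\le\pi N/2$. In both cases
\begin{equation}
\label{eqn:lower1}
\ell\ \ge\ N\tanh\!\left(\arsinh\frac{KT\cos\alpha}{1+\alpha T}-\frac{\pi N}2\right).
\end{equation}

The second limit is $\ell\ge L-2B$. To prove it, one may assume $L>B$ and
$\ell+T<L$. Define
\[
\xi_0=\artanh(\delta L),\qquad \xi_1=\arcosh(S/L),\qquad
d=\frac{\tanh\xi_1}{L}=\frac{\sinh\xi_1}{S},\qquad \psi_*=\alpha+d .
\]
Then $\xi_0\le\xi_1$ because $L\le VT$, and equation (\ref{eqn:L2}) rearranges to
\begin{equation}
\label{eqn:tangent}
\xi_0+L(\psi_*-\delta)=\xi_1 .
\end{equation}
In particular $\delta\le\psi_*$. Also $d\le1/L<\cos\alpha\le\pi/2-\alpha$, so
$d<1$ and $\psi_*<\pi/2$. Choose
\[
\psi_0=\max\{\psi_{\min},\delta\},\qquad \psi_1=\max\{\psi_0,\psi_*\}.
\]
Then $\psi_1-\psi_0\le\psi_*-\delta$ and $\sin\psi_0\le\delta/\sqrt{1-K^{-2}}$.
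Since $\ell+T<L\le KT$,
\[
(\ell+T)\sqrt{1-K^{-2}}\ \ge\ \ell+T-L/K^2\ \ge\ \ell ,
\]
so $\ell\sin\psi_0\le(\ell+T)\delta\le L\delta<1$, and the lemma applies.

The derivative of $\artanh$ is at least $1$. With (\ref{eqn:tangent}), the left
side of (\ref{eqn:winding}) is therefore at most
\[
\xi_0-(L-\ell-T)\delta+\ell(\psi_*-\delta)\ \le\ \xi_1-(L-\ell-T)\,\psi_* .
\]
For the right side use $\sin(\psi_1-\alpha)\ge\sin d\ge de^{-d}$ and
$1+\alpha T\le e^{\alpha T}$, together with $\arsinh(e^{-u}s)\ge\arsinh s-u$ for
$s,u\ge0$. The right side is at least
\[
\arsinh(Sd)-d-\alpha T\ \ge\ \xi_1-B\psi_* .
\]
Because $\psi_*>0$, it follows that $L-\ell-T\le B$. Hence
\begin{equation}
\label{eqn:lower2}
\ell\ge L-2B .
\end{equation}

\subsection{A rule for the upper limit}
\label{sec:rule}

Put $\Lambda=L+2B^3$ and $\Sigma=S\sec^2\alpha$. If $\Lambda\ge VT$, then take
$y=x$. On the class this rule has $\chi_x(A)\le\kappa(L+2B^3+1)$ by
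(\ref{eqn:grcar}), and $\chi_x(b)=\nu\sec\theta\le2B\kappa$.

Assume through section~\ref{sec:wrtb} that $\Lambda<VT$. Then
$\delta^2\Lambda^2+\Lambda^2/\Sigma^2<1$, so
\[
\eta_0=\artanh(\delta\Lambda)\ <\ \eta_1=\arcosh(\Sigma/\Lambda).
\]
Define functions $\gamma$, $\Psi$, and $\omega$ of $q\ge0$ by
$\gamma(0)=\Psi(0)=0$ and
\begin{equation}
\label{eqn:profile}
\gamma'(q)=\left(\frac{1}{\Lambda\max\{\cosh\eta_0,\sqrt{1+q^2}\,\}}-\frac1\Sigma\right)_{\!+},
\qquad \Psi'(q)=\tan\gamma(q),\qquad \omega(q)=\frac{\Psi'(q)}q ,
\end{equation}
where $(\cdot)_+$ is the positive part and $\omega(0)=\Psi''(0)$. Their
properties are collected in lemma~\ref{lem:profile}. In particular
$0\le\gamma\le\alpha$, and $\Psi$ is convex and nondecreasing.

Let $A=UH$ be the polar decomposition, with $U^tU=I$ and $H=(A^tA)^{1/2}$. Put
\[
\rho=\|r\|,\qquad D=I-\frac{A^tA}{\|A\|^2},\qquad
c=\frac{\|b\|}{\|A\|\sqrt{1+T^2}} .
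\]
The rule is
\begin{equation}
\label{eqn:rule}
y=\arg\min_u\ \Big\{\tfrac12(u-x)^tH(u-x)+\rho\,c\,\Psi\big(\|D^{1/2}u\|/c\big)\Big\}.
\end{equation}
The objective is strongly convex. Since $Hx=U^tb$, the minimizer is
characterized by
\begin{equation}
\label{eqn:optimality}
U^t(b-Ay)=H(x-y)=\rho\,p,\qquad p=\omega(q)\,Dy/c,\qquad q=\|D^{1/2}y\|/c .
\end{equation}
Three properties follow from this equation.
\begin{enumerate}
\item The rule has tolerance $\alpha$. Indeed $0\preceq D\preceq I$, so
$\|p\|\le\tan\gamma(q)\le\tan\alpha$, and $\|A(x-y)\|=\rho\|p\|$.
\item With $\mu=\rho\,\omega(q)/c$, the solution is $y=(H+\mu D)^{-1}Hx$. Thus
the component of $x$ along the $j$-th right singular vector is multiplied by
\[
\frac{\sigma_j}{\sigma_j+\mu\,(1-\sigma_j^2/\|A\|^2)}\in(0,1].
\]
In particular $\|y\|\le\|x\|$ and $\|Hy\|\le\|Hx\|\le\|b\|$.
\item The rule is locally Lipschitz. By lemma~\ref{lem:profile}(b), $p$ is a
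$C^1$ function of $(y,c,D)$. The map $y\mapsto H(y-x)+\rho p$ is therefore
locally Lipschitz in $(A,b)$, uniformly for bounded $y$. It is also strongly
monotone with modulus $\smin$, so its zero is locally Lipschitz in $(A,b)$.
\end{enumerate}

\subsection{Condition number of the rule with respect to $A$}
\label{sec:wrtA}

Fix a problem in $\PP(K,V,T)$. Multiplying $A$ and $b$ by positive constants
scales $y$ as it scales $x$, so assume $\|A\|=1$ and $\|b\|=\sqrt{1+T^2}$. Write
$\sigma=\smin=1/\kappa$. At this problem
\begin{equation}
\label{eqn:normal}
c=1,\qquad \|Ax\|\ge1,\qquad \rho\le T,\qquad \sigma\ge\rho/S,\qquad
\|y\|^2=q^2+\|Hy\|^2 .
\end{equation}
From here on $\gamma$, $\omega$, $\Psi''$, and their derivatives are evaluated
at $q$. Put $\epsilon=B^3/\Lambda$, so that $\Lambda^{-2}\le\epsilon\le1/2$.
Lemma~\ref{lem:profile}(b) gives
\begin{equation}
\label{eqn:small}
\mu=\rho\omega\le\epsilon,\qquad \rho\Psi''\le\epsilon,\qquad
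\rho|\omega'|\le\epsilon,\qquad \rho\,q|\omega'|\le\epsilon .
\end{equation}

Take a sequence $\Delta A\to0$ that attains the limit in (\ref{eqn:chi}). After
passing to a subsequence, $\Delta A/\|\Delta A\|$ converges to some $E$ with
$\|E\|=1$, and the difference quotients of the locally Lipschitz functions $y$,
$\rho$, and $\|A\|$ converge as well. Denote limits of difference quotients by
dots. They obey the chain rule for $C^1$ functions of $A$ and these quantities.
Thus
\[
\chi_y(A)=\|\dot y\|/\|y\|,\qquad |\dot c|\le1,\qquad \|\dot D\|\le4 .
\]

If $\rho=0$, then $y=x$ and $0\le\dot\rho\le\|Ex\|$. Equation
(\ref{eqn:optimality}) gives $H\dot y=-U^tEx-\dot\rho\,p$, so
$\chi_y(A)\le\kappa(1+B)$. This is below the bound to be proved, so assume
$\rho>0$.

Let $e=Dy/q$, or $e=0$ if $q=0$. Then $\|e\|\le1$ and $p=e\tan\gamma$.
Differentiating $p$, and using $q\omega'=\Psi''-\omega$, gives
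\begin{equation}
\label{eqn:pdot}
\dot p=W(\dot y-\dot c\,y)+\omega\dot Dy+\tfrac12\,\omega'\,(y^t\dot Dy)\,e,
\qquad W=\omega D-(\omega-\Psi'')\,ee^t .
\end{equation}
Because $0\preceq ee^t\preceq D\preceq I$, equation (\ref{eqn:small}) implies
$0\preceq\rho W\preceq\epsilon I$.

Put $g=H^{-1}E^tr/\rho$, so $\|g\|\le\kappa$. By lemma~\ref{lem:polar},
$\dot U^tr=\rho g$, and $\Omega=U^t\dot U$ is skew-symmetric with
$\|\Omega\|\le\kappa$. From $b-Ay=r+\rho Up$ and $x=y+\rho H^{-1}p$ follow
\[
\dot U^t(b-Ay)=\rho\,(g-\Omega p),\qquad
\dot\rho=-\frac{r^tEx}{\rho}=-\frac{r^tEy}{\rho}-\rho\,g^tp .
\]
The derivative of $U^t(b-Ay)=\rho p$ is therefore
\begin{equation}
\label{eqn:linearized}
M\dot y=\rho f+h,\qquad M=H+\rho W,\qquad f=g+p\,p^tg-\Omega p,
\end{equation}
where
\[
h=-U^tEy+\frac{r^tEy}{\rho}\,p+\rho\,\dot c\,Wy-\rho\,\omega\dot Dy
-\tfrac12\,\rho\,\omega'\,(y^t\dot Dy)\,e .
\]
By (\ref{eqn:small}) and $\|y\|\le q+\|b\|\le q+2B$, the five terms of $h$ have
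norms at most $1$, $B$, $\frac12$, $2$, and $1+2B$ times $\|y\|$. Since
$M\succeq\sigma I$ and $B\ge1$,
\begin{equation}
\label{eqn:hbound}
\|M^{-1}h\|\le\tfrac{15}2B\kappa\,\|y\| .
\end{equation}

\subsection{Condition number of the rule with respect to $A$, continued}

The term $\rho f$ is the one that produces $\kappa^2$ for least squares. To
obtain the sharp coefficient, the direction of $e$ must be treated apart from
the others. Let $\hat e$ be a unit vector of which $e$ is a multiple, and let
$\lambda=\min\{\omega,\Psi''\}$. Then
$W\succeq\omega D-(\omega-\lambda)\hat e\hat e^t$. The function $s+\mu(1-s^2)$
increases on $[0,1]$ because $\mu\le1/2$, so
$H+\mu D\succeq[(1-\mu)\sigma+\mu]I$. Consequently
\begin{equation}
\label{eqn:Mlower}
M\succeq m_1\,\hat e\hat e^t+m_2\,(I-\hat e\hat e^t),\qquad
m_1=(1-\mu)\sigma+\rho\lambda\ \le\ m_2=(1-\mu)\sigma+\rho\omega .
\end{equation}
The estimates needed for these two numbers are
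\begin{equation}
\label{eqn:m}
\|y\|\,m_1\ \ge\ (1-\epsilon)^3\,\frac{\rho\sec^2\gamma}{\Lambda},
\qquad \|y\|\,m_2\ \ge\ \rho\tan\gamma .
\end{equation}
The second is immediate from $\|y\|\ge q$.

For the first, lemma~\ref{lem:profile}(c) gives
$m_1\ge(1-\epsilon)(\sigma+\rho\Psi'')$. Moreover
$1\le\|Hx\|\le\|Hy\|+\mu q$, so by (\ref{eqn:normal})
\begin{equation}
\label{eqn:ynorm}
\sqrt{1+q^2}\ \le\ \|y\|+\mu q\ \le\ (1+\epsilon)\|y\| .
\end{equation}
It therefore suffices to prove
\begin{equation}
\label{eqn:curvature}
\sqrt{1+q^2}\,\Big(\frac\sigma\rho+\Psi''\Big)\ \ge\
(1-\epsilon)\,\frac{\sec^2\gamma}{\Lambda}.
\end{equation}

\emph{Case $q\ge\sinh\eta_0$.} Here $\sigma/\rho\ge1/S\ge\sec^2\gamma/\Sigma$,
while (\ref{eqn:profile}) gives
\[
\Psi''=\gamma'\sec^2\gamma\ \ge\
\Big(\frac1{\Lambda\sqrt{1+q^2}}-\frac1\Sigma\Big)\sec^2\gamma .
\]
Adding the two inequalities proves (\ref{eqn:curvature}).

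\emph{Case $q<\sinh\eta_0$.} This is where the bound on $\nu$ is used. The
matrices $D$ and $H$ commute and $x=(I+\mu H^{-1}D)y$, so
$\sigma\|D^{1/2}x\|\le(\sigma+\mu)q$. On the other hand,
\[
\sigma^2\|D^{1/2}x\|^2=\sigma^2(\|x\|^2-\|Ax\|^2)
=\|Ax\|^2(\nu^{-2}-\sigma^2)\ \ge\ V^{-2}-\sigma^2 ,
\]
because $\|Ax\|\ge1$ and $\nu^{-2}\ge\sigma^2$. Hence
$(1+q^2)(\sigma+\mu)^2\ge V^{-2}+2\sigma\mu+\mu^2$. Dividing by $\rho^2$ and
using (\ref{eqn:normal}),
\[
(1+q^2)\Big(\frac\sigma\rho+\omega\Big)^2\ \ge\
\frac1{(VT)^2}+\frac{2\omega}S+\omega^2\ =\ \delta^2+\Big(\frac1S+\omega\Big)^2 .
\]
Lemma~\ref{lem:profile}(d) gives $\gamma'\le\omega\le\Psi''$ and
$\gamma\le1/\Lambda$. Thus
$1/S+\omega\ge1/\Sigma+\gamma'=1/(\Lambda\cosh\eta_0)$, and the last expression
is at least $\delta^2+(1-\delta^2\Lambda^2)/\Lambda^2=\Lambda^{-2}$. The left
side of (\ref{eqn:curvature}) is therefore at least $1/\Lambda$. This is enough,
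since $\cos^2\gamma\ge1-\Lambda^{-2}\ge1-\epsilon$. The proof of (\ref{eqn:m})
is complete.

Now split $f=f_1+f_2$ and $g=g_1+g_2$ into parts parallel and orthogonal to
$\hat e$. The vector $p$ is parallel to $\hat e$, and $\Omega p$ is orthogonal
to $\hat e$. Since $\|p\|\le\tan\gamma\le B$,
\[
\|f_1\|\le\sec^2\gamma\,\|g_1\|,\qquad
\|f_2\|^2\le(\|g_2\|+\kappa\tan\gamma)^2\le\|g_2\|^2+3B\kappa^2\tan\gamma .
\]
Inversion reverses the order of positive definite matrices, so
(\ref{eqn:Mlower}) implies
\[
\|M^{-1}f\|^2\ \le\ \frac{f^tM^{-1}f}{m_1}\ \le\
\frac{\|f_1\|^2}{m_1^2}+\frac{\|f_2\|^2}{m_1m_2}.
\]
Put $\Lambda_1=(1-\epsilon)^{-3}\Lambda$. Convexity gives
$(1-\epsilon)^{-3}\le1+14\epsilon$ for $0\le\epsilon\le1/2$, so
$\Lambda_1\le L+16B^3$. By (\ref{eqn:m}) and $m_1\le m_2$,
\[
\frac{\rho^2\|M^{-1}f\|^2}{\|y\|^2}\ \le\
\Lambda_1^2\big(\|g_1\|^2+\|g_2\|^2\big)+3B\kappa^2\Lambda_1\ \le\
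\kappa^2\big(\Lambda_1+\tfrac32B\big)^2 .
\]
Together with (\ref{eqn:linearized}) and (\ref{eqn:hbound}) this proves
\begin{equation}
\label{eqn:upper}
\chi_y(A)\ \le\ \kappa\,(L+16B^3+9B)\ \le\ \kappa\,(L+25B^3).
\end{equation}

\subsection{Condition number of the rule with respect to $b$}
\label{sec:wrtb}

The sensitivity has not merely been moved from $A$ to $b$. Keep the
normalization (\ref{eqn:normal}), hold $A$ fixed, and form limits of difference
quotients as before with $\|\dot b\|=\|b\|\le\sqrt2B$. Then $\dot D=0$,
$|\dot c|\le1$, and $|\dot\rho|\le\|b\|$. Whether or not $\rho=0$, equations
(\ref{eqn:optimality}) and (\ref{eqn:pdot}) give
\[
M\dot y=U^t\dot b-\dot\rho\,p+\rho\,\dot c\,Wy .
\]
By (\ref{eqn:ynorm}), $\|y\|\ge2/3$. Hence
$\chi_y(b)\le\kappa\,[\frac32(1+B)\sqrt2B+\frac12]\le5B^2\kappa$.

\subsection{Linear rules}
\label{sec:linear}

This section assumes only $m>n\ge2$, and it uses no tolerance. Let $y=G(A)\,b$
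be a linear rule with $\chi_y(A)\le C<\infty$ on $\PP(K,K,T)$. It will be shown
that $C\ge K(KT+1)$.

The first step is to find a circle of matrices on which $G$ is differentiable
almost everywhere. By the theorems of Rademacher and Fubini, almost every $A_0$
has the property that $G$ is differentiable at $QA_0$ for Haar-almost every
orthogonal $Q$. Choose such an $A_0$ whose condition number $\kappa$ is less
than $K$ and as near to $K$ as desired. Replacing $G(A)$ by $sG(sA)$ for a
constant $s>0$ preserves the hypotheses, so assume $\|A_0\|=1$.

Let $v_1$ and $v_n$ be orthonormal right singular vectors of $A_0$ for the
singular values $1$ and $\sigma=1/\kappa$. Let $R_\psi$ be the rotation through
$\psi$ in a plane spanned by $A_0v_n$ and a unit vector orthogonal to
$\col(A_0)$. By Fubini's theorem and the invariance of Haar measure, there is a
$Q$ such that $G$ is differentiable at $A=QR_\psi A_0$ for almost every $\psi$.
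Let primes denote $d/d\psi$. On this circle
\[
Av_1=a,\qquad Av_n=\sigma u,\qquad u'=w,\qquad w'=-u,\qquad A'=\sigma wv_n^t,
\]
where $a$, $u$, $w$ are orthonormal and $w$ is orthogonal to $\col(A)$.

Write $dG[E]$ for the derivative of $G$ in the direction $E$. From $GA=I$ follow
$dG[E]\,A=-GE$ and $Gu=\kappa v_n$. Put
\[
z=w-AGw,\qquad k=\sigma\,v_n^tGw .
\]
Then $Gz=0$ and $G'z=G'w+k\,Gw$, while $k'=\sigma v_n^tG'w-1$. Therefore
\[
d_1:=v_n^t\,dG[wv_n^t]\,z=\kappa\,v_n^tG'z=\kappa^2(1+k'+k^2).
\]
The function $k$ is Lipschitz and periodic, so $k'\ge0$ on a set of positive
measure. Fix a point of that set at which $G$ is differentiable. There
$d_1\ge\kappa^2$.

Now take $b=sa+z$ with $s\in\R$. Then $y=sv_1$, $r=w$, and $\|Ax\|\ge|s-s_0|$,
where $s_0=a^tAGw$. The problem thus belongs to $\PP(K,K,T)$ whenever
$|s-s_0|\ge1/T$. The rank $2$ perturbations $E=wv_n^t\pm uv_1^t$ have norm $1$,
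and for them
\[
v_n^t\,dG[E]\,b=d_1\pm(d_2-\kappa s),\qquad d_2:=v_n^t\,dG[uv_1^t]\,z .
\]
Choosing the better sign shows that
\[
\kappa^2+|d_2-\kappa s|\ \le\ C\,|s|\qquad\text{whenever } |s-s_0|\ge1/T .
\]
This inequality fails at $s=0$, so $|s_0|<1/T$. The two values $s=s_0\pm1/T$
then have opposite signs, and adding their inequalities gives
$2\kappa^2+2\kappa/T\le2C/T$. Hence $C\ge\kappa(\kappa T+1)$, and letting
$\kappa\to K$ proves the claim.

\subsection{Summary of the least condition numbers}

\begin{theorem}[All rules]
\label{thm:main}
Let $m>n\ge3$, $K>1$, $1\le V\le K$, $T>0$, and $0<\alpha<\pi/2$. Let $L$ be the
root of equation (\ref{eqn:L}), and let $B=\max\{T,\sec\alpha\}$. The least
worst-case condition number on $\PP(K,V,T)$ of a locally Lipschitz rule of
tolerance $\alpha$ satisfies
\[
K(L-2B)\ \le\ \chi^*\ \le\ K(L+25B^3).
\]
The upper limit is met by an explicit rule for which, throughout the class,
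\[
\|y\|\le\|x\|,\qquad \chi_y(A)\le\kappa\,(L+25B^3),\qquad \chi_y(b)\le5B^2\kappa .
\]
Moreover, with $N=\sqrt{(VT)^2+1}$,
\[
KN\tanh\!\left(\arsinh\frac{KT\cos\alpha}{1+\alpha T}-\frac{\pi N}2\right)
\ \le\ \chi^*\ \le\ K(VT+1).
\]
\end{theorem}

\begin{proof}
The lower limits are (\ref{eqn:lower1}) and (\ref{eqn:lower2}). Sections
\ref{sec:rule}--\ref{sec:wrtb} construct the rule and bound its condition
numbers. The last upper limit is (\ref{eqn:grcar}) for the rule $y=x$.
\end{proof}

\begin{corollary}[Large $K$]
\label{cor:asymptotic}
Let $m>n\ge3$, fix $T>0$ and $0<\alpha<\pi/2$, and let $K\to\infty$.
\begin{enumerate}
\item If $V$ is fixed, then $\sqrt{(VT)^2+1}-o(1)\le\chi^*/K\le VT+1$.
\item If $V\to\infty$ with $V\le K$, then
$\chi^*\sim K\min\{VT,\ \alpha^{-1}\ln K\}$.
\item If $V=K$, then $\chi^*=\alpha^{-1}K(\ln K-\ln\ln K)+O(K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
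Part 1 follows from the last display of the theorem. By (\ref{eqn:L2}) and
(\ref{eqn:Phi}),
\[
\ln(KT)-1\ \le\ \alpha L+\ln L+\tau(\delta L)\ \le\ \ln(KT).
\]
If $V=K$, then $\delta=0$, so $\alpha L=\ln K-\ln\ln K+O(1)$. This gives part 3.

In general $L\le VT$ and $\alpha L\le\max\{\alpha,\ln(KT)\}$. Fix $s<1$. Either
$L\ge sVT$, or else $\delta L<s$ and
$\alpha L\ge\ln K-\ln\ln K-\tau(s)-O(1)$. Since $s$ is arbitrary,
$L\sim\min\{VT,\alpha^{-1}\ln K\}$. In part 2 this quantity tends to infinity,
so the additive constants in the theorem are negligible.
\end{proof}

\begin{theorem}[Linear rules]
\label{thm:linear}
Let $m>n\ge2$, $K>1$, and $T>0$. If $G$ is locally Lipschitz on the $m\times n$
matrices of full column rank and $G(A)A=I$, then the rule $y=G(A)\,b$ has
\[
\sup_{(A,b)\in\PP(K,K,T)}\chi_y(A)\ \ge\ K(KT+1).
\]
Equality holds for the least-squares solution.
\end{theorem}

\begin{proof}
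Section~\ref{sec:linear} proves the inequality. For $y=x$ the reverse inequality
is the upper limit in (\ref{eqn:grcar}).
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{The tolerance that removes the square}

When $V=K$, the root of equation (\ref{eqn:L}) has the parametric form
\[
L=KT\sech\xi,\qquad \xi\cosh\xi-\sinh\xi=\alpha KT .
\]
Fix $T$, let $K\to\infty$, and allow $\alpha\in(0,\pi/4]$ to vary with $K$.
Theorem~\ref{thm:main} gives $\chi^*/(K^2T)=\sech\xi+O(1/K)$. Hence
$\chi^*\sim K^2T$ exactly when $\alpha K\to0$, and $\chi^*=o(K^2)$ exactly when
$\alpha K\to\infty$. The relative excess in the residual is $\sec\alpha-1$,
which has order $\alpha^2$. The order $K^2$ is therefore unavoidable precisely
when the residual must be minimal to a relative accuracy of $O(K^{-2})$.

Theorem~\ref{thm:linear} shows that linear rules cannot take advantage of any
tolerance. It applies, for example, to weighted least squares with positive
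definite weights that are locally Lipschitz functions of $A$. The rule
(\ref{eqn:rule}) escapes the theorem because its damping $\mu$ depends on $b$.

\subsection{Scope of the results}

The results do not change the conditioning of $x$. The tolerance guarantees only
$\|y-x\|\le\nu\tan\theta\tan\alpha\,\|x\|$, so the rule is of interest when the
goal is a small residual rather than the minimizer itself. Changes are scaled by
the vector that is returned, and the lower bounds depend on that choice. The
upper bound is not obtained by enlarging the scale factor, because
$\|y\|\le\|x\|$. The rule requires the bounds $K$, $V$, and $T$ in advance, and
nothing is asserted about rounding errors in evaluating it.

Two questions are left open. For fixed $V$, corollary~\ref{cor:asymptotic}
places $\chi^*/K$ asymptotically between the limits of Malyshev and Bj\"orck,
but does not locate it further. For $V<K$, the best linear rule is not
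determined.

\section{The damping function and the polar factor}
\label{sec:auxiliary}

\subsection{The damping function}

\begin{lemma}[Properties of $\gamma$, $\Psi$, and $\omega$]
\label{lem:profile}
Suppose $\Lambda=L+2B^3<VT$. The functions in equation (\ref{eqn:profile}) have
these properties.
\begin{enumerate}
\item[(a)] $\gamma$ is $C^1$, nondecreasing, and concave, with
$0\le\gamma\le\alpha$. Hence $\Psi$ is $C^2$, nondecreasing, and convex.
\item[(b)] $\omega$ is a $C^1$ function of $q^2$. Each of $\Psi''$, $\omega$,
$|\omega'|$, and $q|\omega'|$ lies in $[0,B^2/\Lambda]$.
\item[(c)] $\omega\ge(1-\Lambda^{-2})\Psi''$.
\item[(d)] If $q<\sinh\eta_0$, then $\gamma\le1/\Lambda$ and
$\gamma'\le\omega\le\Psi''$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative $\gamma'$ is continuous, nonnegative, and nonincreasing, and
it vanishes exactly for $q\ge\sinh\eta_1$. Integration, with
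$\Sigma=\Lambda\cosh\eta_1$, gives
\[
\Lambda\max\gamma=\tanh\eta_0+(\eta_1-\eta_0)-\tanh\eta_1
=\Phi(\Sigma/\Lambda)-\tau(\delta\Lambda).
\]
By (\ref{eqn:Phi}), $\Phi(\Sigma/\Lambda)\le\Phi(S/L)+2\ln\sec\alpha$. The
tangent is convex, so
$2\ln\sec\alpha=2\int_0^\alpha\tan s\,ds\le\alpha\tan\alpha\le\alpha B$. With
$\tau(\delta\Lambda)\ge\tau(\delta L)$ and (\ref{eqn:L2}) it follows that
$\Lambda\max\gamma\le\alpha(L+B)\le\alpha\Lambda$.

(b) Near $q=0$ the function $\gamma$ agrees with an odd analytic function, so
$\omega$ is analytic in $q^2$ there. Elsewhere it is clearly $C^1$. Both
$\gamma'$ and its Lipschitz constant are at most $1/\Lambda$. Thus
$\Psi''=\gamma'\sec^2\gamma$ lies in $[0,B^2/\Lambda]$ and has Lipschitz
constant at most $B^2/\Lambda+2B^3/\Lambda^2\le2B^2/\Lambda$. The remaining
bounds follow from $\omega(q)=\int_0^1\Psi''(sq)\,ds$ and
$q\omega'=\Psi''-\omega$.

(c) The claim is clear at $q=0$. For $q>0$ put $s=q\gamma'(q)$. Concavity gives
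$s\le\gamma$, and (\ref{eqn:profile}) gives
$s\le1/\Lambda\le\cos\alpha\le\pi/2-\alpha$. Thus $s\le\gamma\le\pi/2-s$, and
\[
q\,\omega\cos^2\gamma=\sin\gamma\cos\gamma\ \ge\ \sin s\cos s\ \ge\ (1-s^2)\,s\
\ge\ (1-\Lambda^{-2})\,q\gamma' .
\]

(d) In this range $\gamma=q\gamma'\le1/\Lambda$. Hence
$\omega=\gamma'\,(\tan\gamma)/\gamma$, and
$1\le(\tan\gamma)/\gamma\le\sec^2\gamma$, with the quotient read as $1$ at
$q=0$.
\end{proof}

\subsection{The derivative of the polar factor}

The following facts are standard; see \citet[ch.~8]{Higham2008} for the
sensitivity of the polar decomposition. A proof is included for completeness.

\begin{lemma}[Derivative of $U$]
\label{lem:polar}
Let $A=UH$ have full column rank, and let $\dot U$ be the derivative of $U$ in
the direction $E$. Then $\Omega=U^t\dot U$ is skew-symmetric and
$\|\Omega\|\le\|E\|/\smin$. If $A^tr=0$, then $\dot U^tr=H^{-1}E^tr$.
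\end{lemma}

\begin{proof}
Both factors are smooth functions of $A$, and $E=\dot UH+U\dot H$. Multiplying
by $r^t$ gives the last assertion. Differentiating $U^tU=I$ shows that $\Omega$
is skew-symmetric. Since $\dot H$ is symmetric,
$\Omega H+H\Omega=U^tE-E^tU$. The solution of this equation is
\[
\Omega=\int_0^\infty e^{-sH}\,(U^tE-E^tU)\,e^{-sH}\,ds ,
\]
whose norm is at most $2\|E\|/(2\smin)$.
\end{proof}

\end{document}
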